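# An $\Omega\big((1+\kappa)^{1/(p+1)}\log\varepsilon^{-1}\big)$ lower bound for wide-neighbourhood path following with arcs of degree $p$ for the Cartesian $P_*(\kappa)$-LCP over symmetric cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Iteration bounds for the Cartesian $P_*(\kappa)$ linear complementarity problem over a symmetric cone of rank $r$ usually have the form $f(r)(1+\kappa)^c\log\varepsilon^{-1}$. We ask how small $c$ can be when every iteration moves along an arc of degree $p$ that stays in a wide neighbourhood of the central path. For every $p$ and all large $\kappa$, we construct a problem of rank $O(p)$ on which $\Omega\big((1+\kappa)^{1/(p+1)}\log\varepsilon^{-1}\big)$ iterations are needed as $\varepsilon\to0$. The bound holds for feasible methods from any start, even after a rescaling of the blocks that depends only on the linear transformation. It also holds for infeasible methods that start at a large multiple of the identity and keep the direction of the residual. Conversely, for every $\vartheta>0$, each halving of the gap along the central path can be achieved by $O\big((1+\kappa)^{1/(p+1)+\vartheta}\big)$ such arcs, with a constant that depends on the rank but not on the dimension. This converse is an existence statement, not an algorithm. It shows that the exponent $1/(p+1)$ is sharp at fixed rank.

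**KEYWORDS** Interior-point method; wide neighbourhood; linear complementarity problem; symmetric cone; $P_*(\kappa)$-property; lower bound

## 1. Introduction

Kojima et al. [1] extended interior-point methods (IPMs) from monotone linear complementarity problems (LCPs) to those with a $P_*(\kappa)$-matrix. Luo and Xiu [2] carried the theory over to the symmetric cone LCP (SCLCP) with the Cartesian $P_*(\kappa)$-property. For this class, Sayadi Shahraki, Mansouri and Zangiabadi [3] proposed an infeasible IPM that combines the wide neighbourhood of Ai and Zhang [4] with a damped residual and a second-order corrector. Their stated bound for the Nesterov–Todd direction is $O\big((1+\kappa)^2r\log\varepsilon^{-1}\big)$, where earlier bounds had the factor $(1+\kappa)^3$.

The exponent matters because the handicap $\kappa$ can be exponential in the size of the data [5]. Two recent papers reduce its influence on the nonnegative orthant. Ma, Végh and Vladu [6] show that $O(r^{9/8}\sqrt{1+\kappa})$ Newton steps halve the gap. E.-Nagy and Végh [7] replace $\kappa$ by the optimized handicap, which is its infimum over all rescalings of the rows.

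Lower bounds for whole families of IPMs can be obtained by counting the segments of a polygonal curve in a wide neighbourhood. Allamigeon et al. [8,9] developed this approach for linear programming. It does not apply directly to the method of [3], whose corrector turns every step into a parabola. This raises the question of how much a corrector can save in terms of $\kappa$.

We answer the question for arcs of every degree $p$.

- There are problems of rank at most $12p+27$ on which $\Omega\big((1+\kappa)^{1/(p+1)}\log\varepsilon^{-1}\big)$ arcs in the neighbourhood are needed, for large $\kappa$ and small $\varepsilon$. Their optimized handicap is also of order $\kappa$.
- In particular, the method of [3] needs $\Omega\big((1+\kappa)^{1/3}\log\varepsilon^{-1}\big)$ iterations on a problem of rank 39. This holds for all scalings, damping factors and step sizes, even from a start that dominates every solution.
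- At fixed rank, no larger exponent can be proved by counting arcs. At fixed dimension, the lower bound is attained up to a constant factor.

Thus a second-order corrector lowers the geometric limit on the exponent from $1/2$ to exactly $1/3$. We know of no earlier bounds of this kind at fixed rank. They have no counterpart on the orthant, where the count is logarithmic in $\kappa$ (Remark 2).

Several ingredients come from earlier work. Chains of $2\times2$ constraints that produce fractional powers are familiar from [10,11]. Our cyclic coupling of three blocks is modelled on the $3\times3$ example in [7]. The upper bound uses the Yomdin–Gromov lemma [12,13] and a theorem of Rump [14], which was brought into the analysis of IPMs in [6]. Krylov subspaces were applied to second-order cone LCPs in [15].

Section 2 collects the background. Section 3 describes the class of methods and the hard problems. Section 4 proves both bounds, and Section 5 states what remains open.

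## 2. Preliminaries

### 2.1. Euclidean Jordan algebras and two auxiliary theorems

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ and dimension $n$. Denote its identity by $e$, its cone of squares by $\mathcal K$ and its quadratic representation by $Q$. The inner product is $\langle x,s\rangle=\mathbf{Tr}(x\circ s)$, and $x\preceq y$ means $y-x\in\mathcal K$. We use the following standard facts [16].

- Inversion reverses the order on $\operatorname{int}\mathcal K$.
- For $u\in\operatorname{int}\mathcal K$, the map $Q(u)$ is an automorphism of $\mathcal K$, and $(Q(u)x)^{-1}=Q(u^{-1})x^{-1}$.
- If $x\in\operatorname{int}\mathcal K$ and $y\in\mathcal K$, then $y\preceq\langle y,x^{-1}\rangle x$.
- In rank two, $x^{-1}=(\mathbf{Tr}(x)e-x)/\det(x)$.
- A simple algebra of rank $r\ne2$ has dimension at most $4r^2$.

The next two theorems are needed only for the upper bound.

**Theorem 2.1 (Yomdin–Gromov [12,13]):** *Let $Y\subseteq[-1,1]^d$ be a compact semialgebraic set and let $p\ge1$. Then $Y$ is the union of the images of at most $C$ continuous maps $[0,1]^l\to Y$, $l\le d$. On the open cube these maps are $p+1$ times continuously differentiable, with partial derivatives of orders $1,\dots,p+1$ bounded by $C$. The constant $C$ depends only on $d$, $p$, and the number and degrees of the polynomials describing $Y$.*

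**Theorem 2.2 (Rump [14]; see Theorem 2.10 in [6]):** *Let $H$ be a real $l\times l$ matrix with $h=|H_{12}H_{23}\cdots H_{l1}|^{1/l}>0$. Then there is a diagonal matrix $S$ with diagonal entries $\pm1$ such that $SH$ has a real eigenvalue of modulus at least $h/(3+2\sqrt2)$.*

### 2.2. The Cartesian $P_*(\kappa)$-SCLCP and its central path

Let $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$, let $\mathcal A:\mathcal J\to\mathcal J$ be linear and let $q\in\mathcal J$. The problem $(\mathcal A,q)$ asks for $x,s\in\mathcal K$ with $s=\mathcal Ax+q$ and $\langle x,s\rangle=0$. A pair $(x,s)\in\mathcal K\times\mathcal K$ is *feasible* if $s=\mathcal Ax+q$. The interior-point condition (IPC) requires a feasible pair in $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$.

Write $t^+=\max\{t,0\}$. The map $\mathcal A$ has the Cartesian $P_*(\kappa)$-property if, for every $u\in\mathcal J$, the block products $\pi_\nu=\langle u^{(\nu)},(\mathcal Au)^{(\nu)}\rangle$ satisfy
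$$\sum_\nu\big(\pi_\nu+4\kappa\,\pi_\nu^+\big)\ge0.\tag{1}$$
The least such $\kappa\ge0$ is the handicap. Throughout the paper,
$$\omega:=1+4\kappa .$$

Under (1) and the IPC, for every $\mu>0$ there is a unique interior feasible pair $z(\mu)=(x(\mu),s(\mu))$ with $s(\mu)=\mu x(\mu)^{-1}$. These pairs form a continuous curve, the central path [2].

The gap of a pair is $\mu=\langle x,s\rangle/r$. For $0<\gamma<1$, the negative infinity neighbourhood is
$$\mathcal N_\gamma=\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ s\succeq\gamma\mu x^{-1}\}.$$
The neighbourhood $\mathcal N(\tau,\beta)$ of [3] is contained in $\mathcal N_{(1-\beta)\tau}$, by Remark 1 there.

For $\lambda>0$ and $u\in\operatorname{int}\mathcal K$, the substitution $(x,s)\mapsto\lambda(Q(u)x,Q(u^{-1})s)$ gives an equivalent problem. It preserves the handicap and $\mathcal N_\gamma$. Any given point $z(\mu^0)$ can be moved to $(e,e)$ in this way. We call this *normalizing the problem at $\mu^0$*.

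**Lemma 2.3:** *Under (1), any two feasible pairs satisfy*
$$\langle x,s'\rangle+\langle x',s\rangle\le\omega\big(\langle x,s\rangle+\langle x',s'\rangle\big).$$

***Proof:*** Apply (1) to $u=x-x'$, and note that $\pi_\nu^+\le\langle x^{(\nu)},s^{(\nu)}\rangle+\langle x'^{(\nu)},s'^{(\nu)}\rangle$. □

## 3. Algorithms and hard problems

**Definition 1:** A *$p$-piece* is a continuous curve, defined on a compact interval, that lies in an affine subspace of $\mathcal J\times\mathcal J$ of dimension at most $p$. A *$p$-path of length $M$* is a concatenation of $M$ such pieces.

A polynomial arc of degree at most $p$ is a $p$-piece. An elliptical arc is a 2-piece. We place no restriction on how the subspaces are found, and the gap need not decrease along the path.

**Remark 1:** An iteration of Algorithm 1 of [3] moves along
$$(x,s)+\alpha(\Delta x_3,\Delta s_3)+\alpha^2(\Delta x^c,\Delta s^c),\qquad0\le\alpha\le\hat\alpha .$$
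Step 6 of that algorithm keeps the whole arc in $\mathcal N(\tau,\beta)$. Along the arc, the residual $s-\mathcal Ax-q$ is multiplied by $1-\delta\alpha\in[0,1]$. Hence $M$ iterations trace a 2-path of length $M$ in $\mathcal N_{(1-\beta)\tau}$, whose residuals lie on the segment between the initial residual and zero.

We now define the hard problems. Fix $p\ge1$ and $\omega\ge4$. Let $m=2k$ be the least even integer with $m\ge\max\{4,p+1\}$. There are three blocks, indexed modulo 3, and each is the algebra of real symmetric matrices of order $4m-3$. Thus $r=12m-9\le12p+27$, and $r=39$ when $p\le3$.

Divide the diagonal of each block into *cells* of order two or one. The table names the cells of $x^{(\nu)}$ and defines the corresponding cells of $s^{(\nu)}$. Each block has its own variables, but we show the block index only in the last two rows.

| Cell of $x^{(\nu)}$ | Cell of $s^{(\nu)}$ | Range |
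|---|---|---|
| $\begin{pmatrix}f_j&g_j\\ g_j&h_j\end{pmatrix}$ | $\begin{pmatrix}a_j&-l_j/2\\ -l_j/2&c_j\end{pmatrix}$ | $1\le j\le m-1$ |
| $a_j$ | $g_{j-1}-f_j$ | $1\le j\le m-1$ |
| $c_j$ | $g_{j+1}-h_j$ | $1\le j\le m-2$ |
| $b_\nu$ | $g_k+v_\nu+L_\nu$ | |
| $b'_\nu$ | $-v_\nu+L'_\nu$ | |

Here we use the conventions
$$g_0=c_{m-1}=1,\qquad a_m=c_0=0,\qquad g_m=h_{m-1},$$
and the abbreviations
$$l_j=a_{j+1}+c_{j-1}\ \ (j\ne k),\qquad l_k=a_{k+1}+c_{k-1}+b_\nu,$$
$$\xi_\nu=b_\nu-b'_\nu,\qquad v_\nu=\xi_\nu+\sqrt\omega\,\xi_{\nu-1}.$$
Outside the cells, each entry of $s^{(\nu)}$ equals the corresponding entry of $x^{(\nu)}$.

These rules have the form $s=\mathcal Ax+q$, where $\mathcal A$ does not depend on the constants $L_\nu,L'_\nu$. For $i=1,2,3$, let $q^i$ be the vector obtained by taking $L'_i=L_{i+1}=0$ and setting the other four constants equal to $\omega^2$.

The idea is as follows. The first three rows are the optimality conditions for minimizing $g_m-b_\nu g_k$ over log-convex sequences with $g_0=1$. The minimizers are geometric sequences. When $q=q^i$, centrality keeps $b'_i$ at least of order $\sqrt\mu$, and this quantity reaches block $i+1$ multiplied by $\sqrt\omega$. That forces the sequence $(g_j)$ of block $i+1$ to be geometric up to a relative error $O(1/\omega)$. Geometric sequences form the moment curve, which leaves every $p$-dimensional affine subspace quickly.

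## 4. Complexity analysis

We first study the hard problems (Lemmas 4.1–4.4) and then general problems (Lemmas 4.5–4.8). The main results follow in Section 4.1.

In block $\nu$, the inner products of the cells in the first three rows of the table add up to
$$\sum_{j=1}^{m-1}\big(a_jg_{j-1}-l_jg_j+c_jg_{j+1}\big)=a_1g_0+c_{m-1}g_m-b_\nu g_k.\tag{2}$$
Let $O_\nu\ge0$ be the sum of the squares of the entries of $x^{(\nu)}$ outside the cells. Then
$$\langle x^{(\nu)},s^{(\nu)}\rangle=a_1+g_m+L_\nu b_\nu+L'_\nu b'_\nu+\xi_\nu v_\nu+O_\nu.\tag{3}$$
The linear part is obtained by replacing the constants $g_0,c_{m-1},L_\nu,L'_\nu$ by zero. Therefore
$$\langle x^{(\nu)},(\mathcal Ax)^{(\nu)}\rangle=\xi_\nu v_\nu+O_\nu.\tag{4}$$

A *rescaling* $D$ multiplies block $\nu$ by a number $d_\nu>0$, and replaces $(\mathcal A,q)$ by the equivalent problem $(D\mathcal A,Dq)$. A common factor only changes the unit of the gap, so we always take $\min_\nu d_\nu=1$.

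**Lemma 4.1:** *The problems of Section 3 have the following properties.*

*(a) For all $\xi\in\mathbb R^3$, the numbers $\pi_\nu=\xi_\nu v_\nu$ satisfy (1).*

*(b) $\mathcal A$ has the Cartesian $P_*(\kappa)$-property.*

*(c) For every rescaling $D$, the handicap $\kappa'$ of $D\mathcal A$ satisfies $1+4\kappa'\ge\omega/4$.*

*(d) Each problem $(\mathcal A,q^i)$ satisfies the IPC.*

***Proof:*** Let $P=\sum\pi_\nu^+$. The product of the three numbers $\xi_\nu\xi_{\nu-1}$ is a square, so by symmetry we may assume $\xi_1\xi_3\ge0$. Then
$$0\le\pi_1=\xi_1^2+\sqrt\omega\,|\xi_1\xi_3|\le P,\qquad\pi_2\ge-\omega\xi_1^2/4\ge-\omega P/4 .$$
From $\pi_2\le P$ we get $|\xi_2|\le\sqrt\omega|\xi_1|+\sqrt P$. Hence
$$\pi_3\ge\xi_3^2-\sqrt{\omega P}\,|\xi_3|-\omega|\xi_1\xi_3|\ge-\omega P/4-\sqrt\omega\,P .$$
The negative terms thus add up to at least $-(\omega/2+\sqrt\omega)P\ge-\omega P$, which proves (a). Part (b) follows from (a) and (4), because $t\mapsto t+4\kappa t^+$ is increasing.

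For (c), assume by symmetry that $d_1=1$. Take $b'_1=1$, $b_2=\sqrt\omega/2$ and all other entries of $x$ zero. The block products for $D\mathcal A$ are $1$, $-d_2\omega/4$ and $0$, and (c) follows.

For (d), let $i=1$. In every block, put zeros outside the cells and take
$$g_j=3^{j^2},\quad f_j=\tfrac12\,3^{(j-1)^2},\quad h_j=\tfrac12\,3^{(j+1)^2},\quad a_j=c_j=\frac{j(m-j)}{m-1}\qquad(1\le j\le m-1).$$
Then $f_jh_j>g_j^2$ and $a_{j+1}+c_{j-1}<2a_j$. Let $b'_1=2\sigma$, and let the other five variables $b_\nu,b'_\nu$ equal $\sigma$. Then $-v_1=\sigma$, and all cells of $x$ and $s$ are positive definite for small $\sigma>0$. □

In the next three lemmas, $D$ is a rescaling with $d_1=1$, and we assume
$$\gamma\omega\ge4r^2,\qquad\eta:=\frac{40\,r\,2^m}{\gamma\omega}\le1.\tag{5}$$
Call a pair $(x,Ds)$ *admissible* if $s=\mathcal Ax+q^1$, the pair lies in $\mathcal N_\gamma$, and its gap $\mu$ is at most 1.

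For an admissible pair, all cells of $x$ and $s$ are positive definite. Their inner products are therefore positive, and they add up to at most $\langle x,s\rangle\le r\mu$. In every block, the table shows that $g_0,\dots,g_m>0$ and
$$g_j^2<f_jh_j\le g_{j-1}g_{j+1}\qquad(1\le j\le m-1).\tag{6}$$
In these three lemmas, variables without a block index belong to block 2.

**Lemma 4.2:** *Every admissible pair satisfies $g_m\le\omega r\mu$ and $b_2g_k\ge\gamma\omega\mu/40$.*

***Proof:*** By (3), $\sum_\nu(\xi_\nu v_\nu)^+\le r\mu$. Lemma 4.1(a) then gives $\sum_\nu\xi_\nu v_\nu\ge-4\kappa r\mu$. Sum (3) over the blocks and use $L_1=L'_3=\omega^2$. This yields
$$g_m\le\omega r\mu,\qquad b_1+b'_3\le r\mu/\omega.\tag{7}$$

Since $d_1=1$, we have $s^{(1)}\succeq\gamma\mu(x^{(1)})^{-1}$. A positive definite matrix $X$ satisfies $X_{ii}(X^{-1})_{ii}\ge1$. Applying this to the cell $b'_1$ gives
$$\gamma\mu\le b'_1(-v_1)\le b'_1\big(b'_1+\sqrt\omega\,b'_3\big),$$
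so $b'_1\ge\sqrt{\gamma\mu}-\sqrt\omega\,b'_3$. Since $L_2=0$, we also have $g_k+v_2>0$. By (7), (5) and $\mu\le1$,
$$g_k+b_2\ge\sqrt\omega\,(b'_1-b_1)\ge\sqrt{\gamma\omega\mu}-\omega(b_1+b'_3)\ge\sqrt{\gamma\omega\mu}-r\mu\ge\tfrac12\sqrt{\gamma\omega\mu}.\tag{8}$$

By (6), the sequence $\log g_j$ is convex, so $g_m\ge g_k^2$. For $y>0$, the positive definiteness of the cells of $s$ gives $a_jy^{j-1}-l_jy^j+c_jy^{j+1}\ge0$. Summing over $j$ as in (2), we get $a_1+y^m-b_2y^k\ge0$. The choice $y^k=b_2/2$ shows that $a_1\ge b_2^2/4$.

The sum (2) is at most $r\mu$. Hence, by (8),
$$b_2g_k\ge g_k^2+\frac{b_2^2}4-r\mu\ge\frac{(g_k+b_2)^2}5-r\mu\ge\frac{\gamma\omega\mu}{20}-r\mu\ge\frac{\gamma\omega\mu}{40}.$$
The last step uses $\gamma\omega\ge4r^2\ge40r$. □

**Lemma 4.3:** *For an admissible pair, put $t=\frac1m\log g_m$. Then $g_m\ge r\mu/\eta$, and*
$$g_j=(1-\theta_j)\exp(jt)\quad\text{with}\quad0\le\theta_j\le m^2\eta\qquad(0\le j\le m).$$

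***Proof:*** For $1\le j\le m-1$, put $E_j=l_jg_j$, $A_j=a_jf_j$ and $A'_j=c_jh_j$. The $j$th cells of order two have inner product at most $r\mu$, and $4a_jc_j\ge l_j^2$. Thus
$$A_j+A'_j\le E_j+r\mu,\qquad4A_jA'_j\ge E_j^2\,\frac{f_jh_j}{g_j^2}\ge E_j^2.\tag{9}$$
If $E_j\ge4r\mu$, then (9) gives $A_j+E_j^2/(4A_j)\le5E_j/4$, so $A_j\ge E_j/4$. Likewise $A'_j\ge E_j/4$. Moreover,
$$E_{j-1}\ge a_jg_{j-1}\ge A_j\ \ (j\ge2),\qquad E_{j+1}\ge c_jg_{j+1}\ge A'_j\ \ (j\le m-2).$$
By Lemma 4.2, $E_k\ge b_2g_k\ge4^kr\mu/\eta$. Induction on $|j-k|\le k-1$ now gives $E_j\ge4^{k-|j-k|}r\mu/\eta$. In particular,
$$E_j\ge4r\mu/\eta,\qquad A_j,A'_j\ge r\mu/\eta.\tag{10}$$
Since $g_m=A'_{m-1}$, the first claim follows.

Both $a_j(g_{j-1}-f_j)$ and $c_j(g_{j+1}-h_j)$ are at most $r\mu$. By (10), therefore, $g_{j-1}\le(1+\eta)f_j$ and $g_{j+1}\le(1+\eta)h_j$. Combining (9), (10) and $4A_jA'_j\le(A_j+A'_j)^2$ gives $f_jh_j\le(1+\eta/4)^2g_j^2$. Together with (6), this yields
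$$0\le\log g_{j-1}-2\log g_j+\log g_{j+1}\le3\eta .$$
The sequence $jt-\log g_j$ vanishes at $j=0$ and $j=m$, and its second differences lie in $[-3\eta,0]$. It therefore lies between $0$ and $\frac32\eta j(m-j)\le m^2\eta$. This proves the second claim. □

**Lemma 4.4:** *On a $p$-piece of admissible pairs, $t$ ranges over an interval whose length $\ell$ satisfies*
$$\min\{\ell,1\}\le6(p+1)(m^3\eta)^{1/(p+1)}.$$

***Proof:*** Let $t_0$ be the largest value of $t$ on the piece. The $p+2$ affine functions $g_0=1,g_1,\dots,g_{p+1}$ are linearly dependent on the piece. Write the dependence as
$$\sum_{j=0}^{p+1}\beta_j\exp(-jt_0)\,g_j=0,\qquad\max_j|\beta_j|=|\beta_{j_0}|=1 .$$
Let $\sigma=\min\{\ell,1\}/(p+1)$ and $y_j=\exp(-j\sigma)\in[1/3,1]$. For each $i=0,\dots,p+1$, the piece contains a point with $t=t_0-i\sigma$. Applying Lemma 4.3 there, and noting that $\theta_0=0$, we obtain
$$\Big|\sum_j\beta_jy_j^i\Big|\le(p+1)m^2\eta\le m^3\eta .$$
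The polynomial $\Pi(y)=\prod_{j\ne j_0}(y-y_j)$ has degree $p+1$, and the moduli of its coefficients add up to at most $2^{p+1}$. Also, $|y_j-y_{j_0}|\ge\sigma/3$ for $j\ne j_0$. Hence
$$(\sigma/3)^{p+1}\le|\Pi(y_{j_0})|=\Big|\sum_j\beta_j\Pi(y_j)\Big|\le2^{p+1}m^3\eta,$$
which is the assertion. □

We turn to the upper bound. In Lemmas 4.5–4.8, the problem is an arbitrary one satisfying (1) and the IPC, normalized so that $z(1)=(e,e)$. Splitting a block into its simple components preserves (1), so we assume that all blocks are simple.

Fix $\gamma\in[1/2,1)$ and put $\chi=\gamma^{-1/8}$ and $B=16\omega r$. Say that $(x',s')$ is *close* to an interior pair $(x,s)$ if
$$\chi^{-1}x\preceq x'\preceq\chi x,\qquad\chi^{-1}s\preceq s'\preceq\chi s .$$
For $\lambda\ge1$, let $Z_\lambda$ be the set of interior feasible pairs such that
$$\lambda^{-1}\mu'x^{-1}\preceq s\preceq\lambda\mu'x^{-1}\quad\text{for some }\mu'\in[1/2,1].$$
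Put $Z=Z_{\chi^2}$.

**Lemma 4.5:** *(a) A feasible pair close to $z(\mu)$, where $1/2\le\mu\le1$, lies in $Z$. A feasible pair close to a point of $Z$ lies in $\mathcal N_\gamma$.*

*(b) Any two points of $Z$ satisfy $x'\preceq Bx$ and $s'\preceq Bs$. The set $Z$ is compact. On $Z$ we have $\|x\|\le B$, and all eigenvalues of $x$ and $s$ lie in $[1/B,B]$.*

***Proof:*** Since inversion reverses the order, a feasible pair close to a point of $Z_\lambda$ lies in $Z_{\lambda\chi^2}$. Also, $Z_\lambda\subseteq\mathcal N_{1/\lambda^2}$ for $\lambda>1$. This gives (a).

On $Z$ we have $\langle x,s\rangle\le2r$ and $x^{-1}\preceq4s$. By Lemma 2.3, $\langle x',x^{-1}\rangle\le4\langle x',s\rangle\le B$, so $x'\preceq Bx$. The argument for $s$ is the same. The remaining bounds follow by comparison with $(e,e)\in Z$, and they imply compactness. □

**Lemma 4.6:** *Let $V\subseteq\mathcal J$ be a linear subspace of dimension at most $d$. Then $\{(x,s)\in Z:x\in V\}$ is a union of at most $C$ compact sets with the following property. Any two points of one set are joined by at most $CB^{1/(p+1)}$ feasible polynomial arcs of degree at most $p$ in $\mathcal N_\gamma$. Here $C$ depends only on $d,r,p,\gamma$.*

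***Proof:*** We may assume that the set is nonempty. It is compact and spans a linear space of dimension $d'\le d+1$. Among its points, choose a basis $z_1,\dots,z_{d'}$ of this space with determinant of maximal modulus, as in Auerbach's lemma. By Cramer's rule, the coordinate vectors of the points of the set form a compact set $Y\subseteq[-1,1]^{d'}$.

The set $Y$ is semialgebraic, and the number and degrees of the polynomials describing it are bounded in terms of $d$ and $r$. Indeed, the linear equations amount to the single condition $\|s-\mathcal Ax-q\|^2=0$. Membership in $\mathcal K$ or its interior is decided by the signs of the $r$ coefficients of the characteristic polynomial. The map $x\mapsto\det(x)x^{-1}$ is polynomial of degree $r-1$. The quantifier over $\mu'$ is removed by the Tarski–Seidenberg theorem.

Apply Theorem 2.1 to $Y$, and take as our compact sets the images of the resulting maps $\phi$. Join two points $\phi(u),\phi(u')$ by the curve $\alpha\mapsto\phi(u+\alpha(u'-u))$, $0\le\alpha\le1$. Divide $[0,1]$ into $M$ equal intervals. On each, interpolate the curve at $p+1$ equally spaced nodes, including both ends.

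The error in each coordinate is at most $C'M^{-(p+1)}$, with $C'=C'(d,r,p)$. For $u,u'$ in the open cube this is the usual interpolation estimate. It extends to the closed cube by continuity.

Let $(x,s)$ be a point of the curve and $(\tilde x,\tilde s)$ the corresponding point of the interpolant. The latter is an affine combination of feasible pairs, so $\tilde s=\mathcal A\tilde x+q$. Applying Lemma 4.5(b) to the basis points gives
$$\pm(\tilde x-x)\preceq d'C'M^{-(p+1)}B\,x,\qquad\pm(\tilde s-s)\preceq d'C'M^{-(p+1)}B\,s .$$
Take the least $M$ with $d'C'M^{-(p+1)}B\le1-1/\chi$. Then $(\tilde x,\tilde s)$ is close to $(x,s)$, and Lemma 4.5(a) completes the proof. □

Lemma 4.6 with $V=\mathcal J$ suffices when the dimension is fixed. Blocks of rank two, however, can have any dimension. The next two lemmas deal with them.

**Lemma 4.7:** *Let $\Lambda$ multiply block $\nu$ by $\lambda_\nu\in[B^{-3},B^3]$. Then $T=(\mathcal A+\Lambda)^{-1}\Lambda$ exists and $\|T\|\le B^4$. If $\Delta$ multiplies each block by a number of modulus at most $\sigma$, then*
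$$\|(T\Delta)^\ell\|\le r\,(4r\sigma)^\ell B^{4r}\qquad(\ell\ge1).$$

***Proof:*** If $(\mathcal A+\Lambda)y=0$, the block products of $y$ are $-\lambda_\nu\|y^{(\nu)}\|^2$, so $y=0$ by (1). Thus $T$ exists.

Let $R=2T-I$. For $y=Tu$ we have $\mathcal Ay=\Lambda(u-y)$, so the block products of $y$ are
$$\pi_\nu=\tfrac14\lambda_\nu\big(\|u^{(\nu)}\|^2-\|(Ru)^{(\nu)}\|^2\big).\tag{11}$$
By (1), $\sum\lambda_\nu\|(Ru)^{(\nu)}\|^2\le\omega\sum\lambda_\nu\|u^{(\nu)}\|^2$. Hence $\|R\|\le\sqrt\omega B^3\le B^4$, and also $\|T\|\le B^4$.

Write $R_{\nu\nu'}$ for the blocks of $R$. Let $\nu_1,\dots,\nu_l$ be distinct, with subscripts read modulo $l$. We claim that $\prod_i\|R_{\nu_i\nu_{i+1}}\|\le6^l$. Choose unit vectors $w_i,w'_i\in\mathcal J_{\nu_i}$ with $\langle w_i,Rw'_{i+1}\rangle=\|R_{\nu_i\nu_{i+1}}\|$, and put $H_{ij}=\langle w_i,Rw'_j\rangle$.

If the claim fails, Theorem 2.2 gives a real vector $c\ne0$ and a number $\varrho>1$ with $|(Hc)_i|=\varrho|c_i|$ for all $i$. Then $u=\sum c_jw'_j$ satisfies $\|(Ru)^{(\nu)}\|\ge\varrho\|u^{(\nu)}\|$ in every block. So all the numbers (11) are nonpositive and one is negative. This contradicts (1) and proves the claim.

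Since $T=(I+R)/2$, the product of the norms $\|T_{\nu\nu'}\|$ along any cycle of length $l\ge1$ is at most $4^l$. A walk of length $\ell$ splits into cycles and a path with fewer than $N$ edges. The product along it is therefore at most $4^\ell B^{4N}$. Summing over the $N^{\ell+1}$ walks and using $N\le r$ gives the result. □

**Lemma 4.8:** *Let $\vartheta>0$. There are at most $CB^\vartheta$ subspaces of $\mathcal J$, each of dimension at most $C$, with the following property. For every $\mu\in[1/2,1]$, some feasible pair close to $z(\mu)$ has its first component in one of them. Here $C$ depends only on $r,\gamma,\vartheta$.*

***Proof:*** Let $W$ be spanned by $q$, the identities of the blocks of rank two, and all the other blocks. Then $\dim W\le4r^2+1$.

Let $(x,s)=z(\mu)$. Put $\lambda_\nu=\mu/\det(x^{(\nu)})$ for the blocks of rank two and $\lambda_\nu=1$ for the others. These numbers lie in $[B^{-3},B^3]$ by Lemma 4.5. In a block of rank two, the formula for the inverse shows that $s^{(\nu)}+\lambda_\nu x^{(\nu)}$ is a multiple of the identity. Hence
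$$(\mathcal A+\Lambda)x=s+\Lambda x-q\in W.$$

Let $\sigma=B^{-\vartheta/(2r)}/(4r)$. Round each $\lambda_\nu$ down to the grid $B^{-3}(1+\sigma)^i$, $i\ge0$. This gives $\Lambda=\Lambda_0(I+\Delta)$ with $\|\Delta\|\le\sigma$. The number of possible operators $\Lambda_0$ is at most $(1+12\sigma^{-1}\log B)^r\le CB^\vartheta$.

Put $T=(\mathcal A+\Lambda_0)^{-1}\Lambda_0$ and $W_0=(\mathcal A+\Lambda_0)^{-1}W$. Then $x=y-T\Delta x$ for some $y\in W_0$. Iterating this identity gives
$$x=x'+Tu,\qquad x'=\sum_{i=0}^{\ell}(-T\Delta)^iy,\qquad u=-\Delta(-T\Delta)^\ell x .$$
Let $P_\nu$ be the projection onto block $\nu$. The vector $x'$ lies in the sum of the spaces $TP_{\nu_1}\cdots TP_{\nu_i}W_0$ with $0\le i\le\ell$. This sum is determined by $\Lambda_0$ and $\ell$, and its dimension is at most $(\ell+1)r^\ell(4r^2+1)$.

By Lemma 4.7, $\|u\|\le B^{4r+2-\ell\vartheta/(2r)}$. With $s'=\mathcal Ax'+q$, we have $s-s'=\mathcal ATu=\Lambda_0(u-Tu)$. Thus $\|x-x'\|$ and $\|s-s'\|$ are at most $B^8\|u\|$.

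Since $B\ge16$, we can choose $\ell$, depending only on $r,\gamma,\vartheta$, so that both errors are at most $(1-1/\chi)/B$. The eigenvalues of $x$ and $s$ are at least $1/B$. Hence $(x',s')$ is close to $z(\mu)$. □

### 4.1. Complexity bounds

We can now state the lower bound. The case $D=I$ concerns the problems as given.

**Theorem 4.9:** *For every $p\ge1$ there is a constant $C_p$ with the following property. Let $0<\gamma<1$ and $\gamma(1+4\kappa)\ge C_p$, and let $\mathcal A$ be the Cartesian $P_*(\kappa)$ transformation of Section 3. Let $D$ be any rescaling, and choose $i$ with $d_i=1$. Then every feasible $p$-path of $(D\mathcal A,Dq^i)$ in $\mathcal N_\gamma$, with initial gap $\mu^0$ and final gap $\mu^1$, has length at least*
$$\frac1{C_p}\big(\gamma(1+4\kappa)\big)^{1/(p+1)}\log\frac{\gamma\min\{\mu^0,1\}}{C_p\,\mu^1}.$$

***Proof:*** By cyclic symmetry, assume $i=1$. Take $C_p$ so large that $\gamma\omega\ge C_p$ implies (5) and
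$$\ell_0:=6(p+1)(m^3\eta)^{1/(p+1)}<1 .$$
Put $\bar\mu=\min\{\mu^0,1\}$. We may assume $\mu^1<\bar\mu$, since otherwise the bound is negative. Keep only the part of the path from the last point with gap $\bar\mu$ onwards. All its points are admissible.

By Lemmas 4.2 and 4.3, $g_m$ is at least $r\bar\mu/\eta$ at the start of this part and at most $\omega r\mu^1$ at its end. So $t$ decreases by at least
$$\frac1m\log\frac{\bar\mu}{\eta\omega\mu^1}=\frac1m\log\frac{\gamma\bar\mu}{40\,r\,2^m\mu^1}.$$
By Lemma 4.4, each piece changes $t$ by at most $\ell_0$. Since $m$ and $r$ depend only on $p$, the result follows after enlarging $C_p$. □

The bound extends to infeasible methods. No relation between the decrease of the residual and that of the gap is needed, so the damping used in [3] is covered.

**Corollary 4.10:** *Let $\gamma(1+4\kappa)\ge C_p$, and normalize the problem $(\mathcal A,q^1)$ at $\mu=1$. Consider a $p$-path in $\mathcal N_\gamma$ that starts at $(\zeta e,\zeta e)$ with $\zeta\ge1$. Suppose that its residuals lie on the segment between the initial residual and zero, and that its final gap is at most $\varepsilon$ times the initial gap. Then its length is at least*
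$$\frac1{C_p}\big(\gamma(1+4\kappa)\big)^{1/(p+1)}\log\frac{\gamma}{C_p\zeta^2\varepsilon}.$$
*In particular, take $p=2$ and $\gamma=(1-\beta)\tau$, with $\tau,\beta$ fixed. On this problem of rank 39, Algorithm 1 of [3] started at $(\zeta e,\zeta e)$ needs $\Omega\big((1+\kappa)^{1/3}\log\varepsilon^{-1}\big)$ iterations whenever $\varepsilon\le(\gamma/(C_2\zeta^2))^2$.*

***Proof:*** Denote the normalized data by $(\mathcal A,q)$. Then $q=e-\mathcal Ae\ne0$, so the initial residual is $(\zeta-1)q$. Every point of the path therefore satisfies $s=\mathcal Ax+\theta q$ with $1\le\theta\le\zeta$. On the linear span of the path, $\theta$ is a linear function of $(x,s)$.

Replace $(x,s)$ by $(x,s)/\theta$. The new path is feasible and lies in $\mathcal N_\gamma$. It starts at $(e,e)$ and ends with gap at most $\varepsilon\zeta^2$. Each old piece spans a linear space of dimension at most $p+1$, and its image lies in the slice $\theta=1$ of that space. The image is thus a $p$-piece, and Theorem 4.9 applies. The last assertion follows from Remark 1. □

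By Lemma 2.3, every solution of the normalized problem satisfies $x^*,s^*\preceq\omega r\,e$. Taking $\zeta\ge\omega r$ shows that the corollary includes the customary starting points that dominate a solution.

The next theorem is the converse.

**Theorem 4.11:** *Let $p\ge1$, $0<\gamma<1$ and $\vartheta>0$. Consider any Cartesian $P_*(\kappa)$-SCLCP satisfying the IPC, and let $\mu^0>0$ and $0<\varepsilon\le1/2$. Then $z(\mu^0)$ is joined to a central point with gap at most $\varepsilon\mu^0$ by a feasible path in $\mathcal N_\gamma$ that consists of at most*
$$C(r,p,\gamma,\vartheta)\,(1+\kappa)^{1/(p+1)+\vartheta}\log\varepsilon^{-1}$$
*polynomial arcs of degree at most $p$. The same holds with $\vartheta=0$ if the constant may also depend on the dimension $n$.*

***Proof:*** We may assume $\gamma\ge1/2$. It suffices to treat one halving of the gap, and after normalization we have to join $z(1)$ to $z(1/2)$.

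Apply Lemma 4.6 to each subspace of Lemma 4.8. This gives at most $CB^\vartheta$ compact sets $F$. Let $U_F$ be the set of those $\mu\in[1/2,1]$ for which some point of $F$ is close to $z(\mu)$. The sets $U_F$ are closed and cover $[1/2,1]$. Since the interval is connected, there are distinct sets $F_1,\dots,F_M$ and numbers $\mu_0=1,\mu_1,\dots,\mu_M=1/2$ with $\mu_{i-1},\mu_i\in U_{F_i}$.

For each $i$, move along a segment from $z(\mu_{i-1})$ to a close point of $F_i$. Then use Lemma 4.6 to reach a point of $F_i$ close to $z(\mu_i)$, and move along a segment to $z(\mu_i)$. The feasible pairs close to a given pair form a convex set, so both segments lie in $\mathcal N_\gamma$ by Lemma 4.5(a).

The total number of arcs is at most $CB^{\vartheta+1/(p+1)}$, where $B=16r(1+4\kappa)$. For the last assertion, use the single subspace $V=\mathcal J$ in place of Lemma 4.8. □

Theorems 4.9 and 4.11 together determine the exponent.

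**Corollary 4.12:** *Fix $p$ and $\gamma$. Call $c$ attainable if there is a function $f$ with the following property. On every Cartesian $P_*(\kappa)$-SCLCP satisfying the IPC, and for every $0<\varepsilon\le1/2$, the gap of every central point can be reduced by the factor $\varepsilon$ along a feasible $p$-path in $\mathcal N_\gamma$ of length at most $f(r)(1+\kappa)^c\log\varepsilon^{-1}$. Then the infimum of the attainable exponents is $1/(p+1)$. It is the same if only polynomial arcs of degree at most $p$ are allowed.*

**Remark 2:** The lower bound requires a cone that is not polyhedral. Consider a problem on $\mathbb R^r_+$ with $z(1)=(e,e)$. By Lemma 2.3, each coordinate of $z(\mu)$ lies in $[\varepsilon/(2\omega r),2\omega r]$ for $\varepsilon\le\mu\le1$. Each coordinate is also a semialgebraic function of $\mu$, with a number of monotone pieces bounded in terms of $r$. At fixed rank, its logarithm therefore has total variation $O(\log(\omega/\varepsilon))$. Cut the central path into parts whose ends are close, and take the chords. This shows that $O(\log(\omega/\varepsilon))$ segments suffice.

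## 5. Concluding remarks

We have shown that, at fixed rank, the optimal exponent of $1+\kappa$ in the number of arcs of degree $p$ needed to follow a wide neighbourhood is $1/(p+1)$. For the method of [3], no change of search directions, damping or step sizes can bring the exponent below $1/3$, as long as each iteration follows one parabola in the neighbourhood and keeps the direction of the residual. This is so however the bound is allowed to depend on $r$. The factor $(1+\kappa)^{1/3}$ must also multiply $\log\varepsilon^{-1}$, so it cannot be confined to an initial phase.

The lower bound does not cover methods whose arcs leave the neighbourhood, or rescalings chosen using $q$ or the iterates. The upper bound proves that short paths exist, but it does not compute them, and we have not shown its constant to be polynomial in $r$. It remains open whether a second-order corrector method with a bounded number of Newton systems per iteration can attain the exponent $1/3$ at fixed rank.
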